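\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Geo}{\mathrm{Geo}}

\begin{document}
\title{A Renewal Derivation of the Age of Information Distributions in Three Discrete-time Queues with Multiple Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akar and Do\u{g}an found the per-source distributions of the Age of Information (AoI) and Peak AoI (PAoI) for a discrete-time server shared by independent Bernoulli sources with a common geometric service time. They treated three disciplines: i) Non-Preemptive Bufferless (NPB), ii) Preemptive Bufferless (PB), and iii) Non-Preemptive Single Buffer with Replacement (NPSBR), building a Quasi-Birth-Death (QBD) chain for each. In this paper, we obtain all six distributions, for any source of positive rate, from one scalar argument. We cut time at the instants when a packet becomes certain to be delivered. The pieces are independent and identically distributed even when there is a buffer, and a peak age is a sum of three independent terms. Explicit rational generating functions follow without solving any Markov chain, and the only theorem quoted is the classical discrete renewal theorem. We then recover the QBD statements in their original form and compare our formulas with the original numerical values.
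\end{abstract}

\section{Introduction}
A monitor that follows a remote source is only as current as the last update it has received. The Age of Information (AoI) is the time since that update was generated \cite{kaul}, and the Peak AoI (PAoI) is the value that the age reaches just before the next update is received \cite{costa}. Their distributions tell a designer how often a freshness requirement is violated.

We consider the model of Akar and Do\u{g}an \cite{AD}. There are $N$ independent sources, and source-$n$ generates packets as a Bernoulli process with parameter $p_n$. When several packets are generated together, one is kept, uniformly at random. A single server forwards packets to the monitor, with independent geometric service times of parameter $q$, under one of three disciplines:
\begin{itemize}
\item Non-Preemptive Bufferless (NPB): an arrival that finds the server busy is lost.
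\item Preemptive Bufferless (PB): an arrival displaces the packet in service.
\item Non-Preemptive Single Buffer with Replacement (NPSBR): an arrival overwrites a one-packet waiting room, from which the server takes its next packet.
\end{itemize}
The main result of \cite{AD} (Theorems 1 and 3 and Section 4.2 there) gives the AoI and PAoI distributions of each source in matrix-geometric form. They are conditional level distributions of Quasi-Birth-Death (QBD) chains with 5, 5 and 10 phases, computed from a quadratic matrix equation. The bufferless cases rest on a brief sample path argument. The NPSBR case needs a fourth chain to find a waiting time, and its theorem is stated without proof.

The contribution of this paper is a simpler, complete proof. It rests on two observations. First, the buffer is empty whenever a service starts. Thus NPSBR renews at every service start, and the time to the next start is the maximum of two geometric variables. Second, no discipline looks at the source of a packet, so the sources can be assigned by coin tosses after the queue has been run. Each discipline then takes a few lines, and a common argument gives all six distributions (Theorem~\ref{main}). This derivation has no phases, no stationary equations and no auxiliary chain. The matrices of \cite{AD} appear only afterwards, when we show that they describe the same distributions (Theorem~\ref{qbd}).

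Section~2 reviews earlier work, and Section~3 fixes notation and recalls the renewal theorem. The proofs are in Section~4. Section~5 gives a numerical check, and Section~6 concludes.

\section{Related Work on the Distributions of AoI and PAoI}
We begin with a single source in continuous time. Small buffers, with and without replacement, are studied in \cite{costa}. The reference \cite{inoue} shows in great generality that the AoI density is proportional to the difference between the distribution functions of the system time and the PAoI. Our identity \eqref{age} is the discrete form of that formula (see also \cite{kosta}), and we prove it here for completeness. For the replacement queue, \cite{champati} splits the peak age into waiting, service and idle times. The authors of \cite{kesidis} use a Markov renewal process embedded at departures, and find the waiting time by looking back from a service completion to the last arrival, as we also do. The single-source continuous-time counterparts of our NPSBR formulas are due to \cite{inoue,kesidis}.

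We turn to several sources in continuous time. It is observed in \cite{yates} that, with a common service rate, the source of a packet can be left out of the Markov state. Bufferless queues are analyzed through system times and inter-departure times in \cite{najm,moltafet}, and our treatment of NPB and PB is close to theirs. The absorbing Markov chain (AMC) method of \cite{amc}, taken to discrete time in \cite{feng} and used recently in \cite{erlang}, is the simplest approach we know that gives distributions with both a buffer and several sources. It dispenses with the quadratic matrix equation. It still requires a list of states and transitions for each system and, in general, a second chain to supply the initial vector.

In discrete time, single-source distributions are derived in \cite{kosta,jzhang}, the latter including the replacement queue. The multi-source AoI distribution for PB is found in \cite{tzhang} by solving the balance equations of a two-dimensional age process. The journal version \cite{ADj} of \cite{AD} extends the QBD approach to phase-type service times. What we add is the combination of renewal at service starts with independent thinning, which makes multi-source NPSBR as easy as the bufferless queues.

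\section{Geometric Variables and Renewal Sequences}
We write $\bar x=1-x$. Bold letters are vectors or matrices, and $\bm 1$ is a column of ones. A random variable $Z$ has probability mass function (pmf) $p_Z$ and probability generating function (pgf) $Z^*(z)=E[z^Z]$. The distribution $\Geo(x)$ on $\{1,2,\ldots\}$ has pgf
\[
g_x(z)=\frac{xz}{1-\bar xz}.
\]
A pmf is matrix-geometric if $p_Z(\ell)=\bm u\bm C^{\ell-1}\bm w$ for $\ell\ge1$. This holds whenever $Z^*$ is rational: the pmf then satisfies a linear recurrence, and $\bm C$ can be taken to be its companion matrix.

We use the \emph{discrete renewal theorem} \cite[Ch.~XIII]{feller}. Let $0\le c_1<c_2<\cdots$ be random integers whose increments are independent and identically distributed (iid) copies of $Y$, independent of $c_1$. If $E[Y]<\infty$ and the support of $Y$ has greatest common divisor one, then
\begin{equation}
v_k:=\Pr\{k\in\{c_1,c_2,\ldots\}\}\longrightarrow 1/E[Y],\qquad k\to\infty. \label{renewal}
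\end{equation}

\section{Renewal Modeling of AoI and PAoI}
We study source-1 and assume $p_1>0$ and $q>0$. The queue starts empty, and the initial age is arbitrary. As in \cite{AD}, each instant consists of three events in the following order.
\begin{enumerate}
\item The age increases by one.
\item The packet in service, if any, is received by the monitor with probability $q$.
\item The arrival, if any, is handled by the discipline. In NPSBR, it first overwrites the waiting room, and then an idle server takes the waiting packet.
\end{enumerate}
Let $t_j$ and $d_j$ be the arrival and reception instants of the $j^{\text{th}}$ received source-1 packet. The system time, the AoI and the PAoI are
\[
D_j=d_j-t_j,\qquad \Delta_k=k-t_j\quad(d_j\le k<d_{j+1}),\qquad \Phi_{j+1}=d_{j+1}-t_j .
\]
We seek $p_\Delta(\ell)=\lim_k\Pr\{\Delta_k=\ell\}$ and $p_\Phi(\ell)=\lim_j\Pr\{\Phi_j=\ell\}$.

At any instant, there is no arrival with probability $\gamma_0=\prod_n\bar p_n$. The packet kept is from source-1 with probability $\gamma_1=p_1E[1/(1+M)]$, where $M$ counts the other sources that generate a packet. It is from another source with probability $\gamma_2=1-\gamma_0-\gamma_1$. Put
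\[
\lambda=\gamma_1+\gamma_2,\qquad \theta=\gamma_1/\lambda,\qquad b=1-\gamma_0\bar q .
\]
The queue therefore sees one Bernoulli stream of parameter $\lambda$, whose packets are labeled ``source-1'' independently with probability $\theta$. The labels do not affect the queue, and we ignore them until Section~\ref{dist}.

We say that a packet is \emph{committed} when it starts service in NPB and NPSBR, and when it is received in PB. The committed packets are exactly those that are received, in the same order. A \emph{round} runs from one commitment to the next. Every round starts in the same situation: a service has just begun and nothing is waiting (NPB, NPSBR), or the queue is empty just before Event~3 (PB). Hence \emph{the rounds are iid}. We need three quantities determined by a round:
\begin{itemize}
\item its length $X$;
\item the time $V$ from its start to the reception of the packet committed at its start;
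\item the age $W$, at commitment, of the packet committed at its end (this packet arrived during the round).
\end{itemize}
These may be dependent, but only their marginal distributions will matter. In the next three subsections, the round starts at instant $0$, and $S\sim\Geo(q)$ and $A\sim\Geo(\lambda)$ are independent.

\subsection{Non-Preemptive Bufferless (NPB) System}
The service ends at instant $S$. The first arrival at or after that instant enters service immediately. Thus
\[
X=S+A-1,\qquad V=S,\qquad W=0 .
\]

\subsection{Preemptive Bufferless (PB) System}
The first arrival occurs at instant $A-1$. Each later instant ends the round with probability $q$, whichever packet is in service. The packet received is the first one whose service time does not exceed the gap to the following arrival, so $p_W(\ell)$ is proportional to $q\bar q^{\,\ell-1}\gamma_0^{\ell-1}$ for $\ell\ge1$. Thus
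\[
X=S+A-1,\qquad V=0,\qquad W\sim\Geo(b).
\]

\subsection{Non-Preemptive Single Buffer with Replacement (NPSBR) System}
The service ends at instant $S$, and the first new packet arrives at instant $A$. The next service starts as soon as both have happened, so
\[
X=\max(S,A),\qquad V=S .
\]
Since $z^{\max(S,A)}=z^S+z^A-z^{\min(S,A)}$ and $\min(S,A)\sim\Geo(b)$, we get $X^*=g_q+g_\lambda-g_b$. For $\ell\ge1$, we have $W=\ell$ exactly when $S>\ell$, a packet arrives at $S-\ell$, and none arrives at the next $\ell$ instants. Hence
\begin{equation}
p_W(\ell)=\Pr\{S>\ell\}\,\lambda\gamma_0^{\ell}=\lambda\bar b^{\,\ell},\qquad \ell\ge1. \label{wait}
\end{equation}
That is, $W$ is zero with probability $a=1-\lambda\bar b/b$ and is $\Geo(b)$ otherwise.

\subsection{Distributions of AoI and PAoI}\label{dist}
Writing $D^*=W^*V^*$, we have found the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
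\begin{tabular}{|l|c|c|c|}
\hline
 & $X^*$ & $E[X]$ & $D^*$\\ \hline
NPB & $g_qg_\lambda/z$ & $1/q+1/\lambda-1$ & $g_q$\\
PB & $g_qg_\lambda/z$ & $1/q+1/\lambda-1$ & $g_b$\\
NPSBR & $g_q+g_\lambda-g_b$ & $1/q+1/\lambda-1/b$ & $(a+\bar a g_b)\,g_q$\\ \hline
\end{tabular}
\end{center}
Now restore the labels. Let $c_j$ be the instant at which the $j^{\text{th}}$ received source-1 packet is committed. For $j\ge2$, \emph{block $j$} consists of the rounds between $c_{j-1}$ and $c_j$. The labels of the committed packets are iid and independent of the rounds. So the blocks are iid and independent of $c_1$, and each consists of an independent $\Geo(\theta)$ number of rounds. The length $Y$ of a block satisfies
\begin{equation}
Y^*(z)=\frac{\theta X^*(z)}{1-\bar\theta X^*(z)},\qquad E[Y]=\frac{E[X]}{\theta}. \label{Y}
\end{equation}

\begin{theorem}\label{main}
Let $p_1,q>0$. For each of NPB, PB and NPSBR, the limiting pmfs of the source-1 PAoI and AoI exist, and
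\begin{equation}
\Phi^*(z)=D^*(z)\,Y^*(z),\qquad
\Delta^*(z)=D^*(z)\,\frac{1-Y^*(z)}{E[Y](1-z)}, \label{result}
\end{equation}
with $D^*$ and $Y^*$ given by the table and \eqref{Y}. Both pgfs are rational, so both pmfs are matrix-geometric.
\end{theorem}

\begin{proof}
For $j\ge2$, put $W_j=c_j-t_j$ and $V_j=d_j-c_j$. These are the $W$ of the last round of block $j$ and the $V$ of the first round of block $j+1$. They are distributed as $W$ and $V$, because the labels are independent of the rounds. In each of the sums
\[
D_j=W_j+V_j,\qquad \Phi_{j+1}=W_j+(c_{j+1}-c_j)+V_{j+1},
\]
the terms come from different blocks and are therefore independent. So $D_j$ has pgf $D^*$ and $\Phi_{j+1}$ has pgf $D^*Y^*$.

Fix $\ell\ge0$ and let $\mathcal E_j=\{D_j\le\ell<\Phi_{j+1}\}$. For $k\ge d_2$, we have $\Delta_k=\ell$ exactly when $t_j=k-\ell$ and $\mathcal E_j$ occurs for some, necessarily unique, $j\ge2$. The pair $(t_j-c_{j-1},\mathcal E_j)$ is determined by blocks $j$, $j+1$ and $j+2$. It is thus independent of $c_{j-1}$, and its distribution does not depend on $j$. Summing over $j$ gives
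\[
\Pr\{\Delta_k=\ell,\ k\ge d_2\}=\sum_{s\ge0}v_{k-\ell-s}\Pr\{t_2-c_1=s,\ \mathcal E_2\}.
\]
Here $v_k\le1$, and \eqref{renewal} applies because $\Pr\{Y=1\}=\theta\lambda q>0$. Also $\Pr\{k<d_2\}\to0$. By dominated convergence, and since $D_2<\Phi_3$,
\begin{equation}
p_\Delta(\ell)=\frac{\Pr\{D_2\le\ell<\Phi_3\}}{E[Y]}
=\frac{\Pr\{D_2\le\ell\}-\Pr\{\Phi_3\le\ell\}}{E[Y]}. \label{age}
\end{equation}
Multiplying by $z^\ell$ and summing over $\ell$ gives $\Delta^*=(D^*-D^*Y^*)/(E[Y](1-z))$.
\end{proof}

\subsection{The QBD Form of the Result}
The six distributions are now determined. It remains to recognize them in the notation of \cite{AD}. Each QBD there has levels $\ell\ge0$ and phases $1,\ldots,m$, and is specified by a substochastic matrix $\bm T$ and a probability vector $\bm\sigma$ of order $m-1$. From $(\ell,i)$ with $i<m$, it moves to $(\ell+1,i')$ with probability $T_{ii'}$, and to $(\ell+1,m)$ with the remaining probability. In phase $m$, it descends one level per step, and from $(0,m)$ it moves to $(0,i)$ with probability $\sigma_i$.

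Write $\gamma_{0i}=\gamma_0+\gamma_i$. For NPB and PB, $m=5$, $\bm\sigma=(1,0,0,0)$, and $\bm T$ is, respectively,
\[
\begin{pmatrix}
\bar q&q\gamma_0&q\gamma_1&q\gamma_2\\
0&\gamma_0&\gamma_1&\gamma_2\\
0&0&\bar q&0\\
0&q\gamma_0&q\gamma_1&\bar q+q\gamma_2
\end{pmatrix},\qquad
\begin{pmatrix}
\bar b&q\gamma_0&q\gamma_1&q\gamma_2\\
0&\gamma_0&\gamma_1&\gamma_2\\
0&0&\bar q\gamma_{01}&\bar q\gamma_2\\
0&q\gamma_0&\gamma_1&\bar q\gamma_{02}+q\gamma_2
\end{pmatrix}.
\]
In phase 1, a tagged source-1 packet is in service. After its reception, the server is idle (2), serves source-1 (3), or serves another source (4). Set $\mathcal S_A=\{2,3,4\}$ and $\mathcal S_P=\{3\}$.

For NPSBR, $m=10$, $\bm\sigma=(\bar a,a,0,\ldots,0)$,\footnote{In \cite{AD}, $a$ is defined by $a:\bar a=\bigl(x_0+q(x_1+x_2)\bigr):(q\bar b/b)(x_1+x_2)$, where $\bm x$ is stationary for a birth-death chain with upward probabilities $\lambda,\bar q\lambda$ and downward probabilities $q\gamma_0,q$. Thus $\bm x\propto(q^2\gamma_0,q\lambda,\bar q\lambda^2)$, and the ratio is $(q\gamma_0+\lambda b):\lambda\bar b$. Its two terms add up to $b$, so this is our $a$, and \eqref{wait} is Theorem~2 of \cite{AD}.} and
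\[
\bm T=\begin{pmatrix}
\bar b&b&0&0&0&0&0&0&0\\
0&\bar q\gamma_0&\bar q\gamma_1&\bar q\gamma_2&q\gamma_0&q\gamma_1&q\gamma_2&0&0\\
0&0&\bar q\gamma_{01}&\bar q\gamma_2&0&q\gamma_{01}&q\gamma_2&0&0\\
0&0&\bar q\gamma_1&\bar q\gamma_{02}&0&q\gamma_1&q\gamma_{02}&0&0\\
0&0&0&0&\gamma_0&\gamma_1&\gamma_2&0&0\\
0&0&0&0&0&\bar q&0&0&0\\
0&0&0&0&q\gamma_0&q\gamma_1&\bar q\gamma_0+q\gamma_2&\bar q\gamma_1&\bar q\gamma_2\\
0&0&0&0&0&q\gamma_{01}&q\gamma_2&\bar q\gamma_{01}&\bar q\gamma_2\\
0&0&0&0&0&q\gamma_1&q\gamma_{02}&\bar q\gamma_1&\bar q\gamma_{02}
\end{pmatrix}.
\]
In phase 1, the tagged packet waits. In phases 2, 3 and 4, it is in service, and the waiting room holds nothing, a source-1 packet, or another packet, respectively. After its reception, the server is idle (5), serves source-1 (6), or serves another source with the same three cases for the waiting room (7, 8, 9). Set $\mathcal S_A=\{5,\ldots,9\}$ and $\mathcal S_P=\{6\}$.

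Let $L^{\mathcal S}$ be the stationary level conditioned on the phase lying in $\mathcal S$. To connect it with \eqref{age}, we read $\bm\sigma\bm T^\ell$ as a transient distribution, as the AMC method does \cite{amc,feng}.

\begin{theorem}[Akar and Do\u{g}an]\label{qbd}
Let $p_1,q>0$. Each of the three QBDs has a unique stationary vector, and it has the form $\bm\pi_\ell=\bm\pi_0\bm R^\ell$. The AoI is distributed as $L^{\mathcal S_A}$, and the PAoI as $1+L^{\mathcal S_P}$.
\end{theorem}

\begin{proof}
Phase $m$ is accessible from every phase, so $(0,m)$ is reached from every state in finite mean time. This gives existence and uniqueness. Write $\bm\pi_\ell=(\bm y_\ell,\pi_{\ell,m})$. Balance in the phases below $m$ and across adjacent levels gives $\bm y_0=\pi_{0,m}\bm\sigma$, $\bm y_{\ell+1}=\bm y_\ell\bm T$ and $\pi_{\ell+1,m}=\bm y_\ell\bm1$. Hence $\bm R=\left(\begin{smallmatrix}\bm T&\bm 1\\ \bm 0&0\end{smallmatrix}\right)$ works, and $\bm y_\ell=\pi_{0,m}\bm\sigma\bm T^\ell$.

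Tag the second received source-1 packet. After its commitment, the queue evolves independently of $W_2$, and the rows of $\bm T$ list the outcomes of Events 2 and 3 until $d_3$. Only the wait $W_2$ before commitment needs checking. For NPB, it is zero. For NPSBR, the time spent in phase 1 has the distribution \eqref{wait}. For PB, the chain passes from phase 1 to phase $i+2$, $i=0,1,2$, at step $w$ with probability $\bar b^{\,w-1}q\gamma_i$. This is $q/b$ times the corresponding probability $p_W(w)\gamma_i$ for the queue. Therefore, for $i\in\mathcal S_A$,
\[
(\bm\sigma\bm T^\ell)_i=\kappa\Pr\{D_2\le\ell<\Phi_3,\ \text{the queue ends instant $t_2+\ell$ in phase }i\},
\]
where $\kappa=q/b$ for PB and $\kappa=1$ otherwise. By \eqref{age}, the sum over $\mathcal S_A$ is $\kappa E[Y]p_\Delta(\ell)$. The next source-1 reception can occur only from the phase in $\mathcal S_P$, and does so with probability $q$ at each instant. So the entry of that phase is $\kappa\,p_\Phi(\ell+1)/q$. Normalizing over $\ell$ proves both claims.
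\end{proof}

\begin{remark}
The formulas \eqref{Y} and \eqref{result} hold for any common service time $S\ge1$ with finite mean, provided that $\gamma_0>0$ or $\Pr\{S=1\}>0$. The rounds remain iid, and $X$ can take all large values or the value one, so the proof of Theorem~\ref{main} applies. Only the table changes. For NPB and NPSBR, the descriptions of $X$, $V$ and $W$ in terms of $S$ and $A$ remain valid, as does the first equality in \eqref{wait}. In particular, $X^*(z)=S^*(z)-S^*(\gamma_0z)(1-g_\lambda(z))$ for NPSBR. For PB, put $s(z)=E[z^S;S\le A]=E[z^S\gamma_0^{S-1}]$, so that $E[z^A;A<S]=g_\lambda(z)(1-s(z)/z)$. Summing over the number of preempted packets gives $X^*=\lambda s/(1-z+\lambda s)$ and $D^*=s/s(1)$. All these pgfs are rational when $S^*$ is. Under the stated condition, the matrix-geometric form therefore extends to the phase-type service times considered in \cite{ADj}.
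\end{remark}

\section{Numerical Results}
The following checks are not part of the proofs. Differentiating \eqref{result} gives
\begin{equation}
E[\Delta]=E[W]+E[V]+\frac{E[X(X-1)]}{2E[X]}+\frac{\bar\theta}{\theta}E[X]. \label{mean}
\end{equation}
Take $N=2$ and $p_1=p_2=0.05$, so that $\lambda=0.0975$ and $\theta=1/2$. The last table of \cite{AD} reports the sum of the two mean ages, which is $2E[\Delta]$, to one decimal. All nine values agree with \eqref{mean}.
\begin{center}
\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{$E[\Delta]$ from \eqref{mean}} & \multicolumn{3}{c|}{$2E[\Delta]$ from \cite{AD}}\\
$q$ & NPB & PB & NPSBR & NPB & PB & NPSBR\\ \hline
0.05 & 71.501 & 58.513 & 65.973 & 143.0 & 117.0 & 131.9\\
0.10 & 43.187 & 38.513 & 38.020 & 86.4 & 77.0 & 76.0\\
0.25 & 27.418 & 26.513 & 24.794 & 54.8 & 53.0 & 49.6\\ \hline
\end{tabular}
\end{center}
As a second check, for PB the formula \eqref{result} reduces to
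\[
\Delta^*(z)=\frac{\gamma_1qz}{(1-z)(1-\bar bz)+\gamma_1qz}.
\]
This is the distribution in \cite[Theorem~1]{tzhang}, apart from the shift by one slot in the timing convention of that paper.

\section{Conclusions}
We have given a short proof of the AoI and PAoI distributions of Akar and Do\u{g}an for NPB, PB and NPSBR with Bernoulli sources and a common geometric service time. Cutting time at commitments makes all three queues renewal systems, and the competing sources enter only through the parameters $\lambda$ and $\theta$. The distributions come out as products of scalar generating functions, and the QBD statements follow. The argument requires that service times and queueing decisions do not depend on the source. When they do, the Markov chain methods remain the more flexible tool.

\begin{thebibliography}{99}
\bibitem{AD} N.~Akar and O.~Do\u{g}an, ``Discrete-time queueing model of age of information with multiple information sources,'' arXiv:2007.11650, July 2020.
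\bibitem{ADj} N.~Akar and O.~Do\u{g}an, ``Discrete-time queueing model of age of information with multiple information sources,'' \emph{IEEE Internet Things J.}, vol.~8, no.~19, pp.~14531--14542, 2021.
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{costa} M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{inoue} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8305--8324, 2019.
\bibitem{kosta} A.~Kosta, N.~Pappas, A.~Ephremides, and V.~Angelakis, ``The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp.~1352--1364, 2021.
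\bibitem{champati} J.~P.~Champati, H.~Al-Zubaidy, and J.~Gross, ``On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds,'' arXiv:1905.04068, 2019.
\bibitem{kesidis} G.~Kesidis, T.~Konstantopoulos, and M.~A.~Zazanis, ``Age of information without service preemption,'' arXiv:2104.08050, 2021.
\bibitem{yates} R.~D.~Yates and S.~K.~Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{najm} E.~Najm and E.~Telatar, ``Status updates in a multi-stream M/G/1/1 preemptive queue,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018, pp.~124--129.
\bibitem{moltafet} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``Moment generating function of age of information in multisource M/G/1/1 queueing systems,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~10, pp.~6503--6516, 2022.
\bibitem{amc} N.~Akar and E.~O.~Gamgam, ``Distribution of age of information in status update systems with heterogeneous information sources: An absorbing Markov chain-based approach,'' \emph{IEEE Commun. Lett.}, vol.~27, no.~8, pp.~2024--2028, 2023.
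\bibitem{feng} Y.~Feng, N.~Akar, Z.~Chen, and M.~Motani, ``Absorbing Markov chain-based analysis of age of information in discrete-time dual-queue systems,'' arXiv:2509.23360, 2025.
\bibitem{erlang} N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{jzhang} J.~Zhang, ``Discrete packet management: Analysis of age of information of discrete time status updating systems,'' arXiv:2204.13333, 2022.
\bibitem{tzhang} T.~Zhang and Z.~Chen, ``Age of information in a multisource Ber/Geo/1/1 preemptive queueing system,'' arXiv:2308.10265, 2023.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.
\end{thebibliography}
\end{document}
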